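# The Detection Delay of Dynamic Watermarking for Large Random Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic watermarking protects the feedback channel of a finite Markov decision process by privately randomizing the actions. We determine how this protection scales when the transition kernel, on $n$ states and $m$ actions, is drawn uniformly at random. The controller replaces the action of a deterministic policy by a uniform one with probability $\beta$. The attacker has arbitrary memory, does not see the current action, and falsifies each report with probability at least a fixed $\epsilon$. For fixed $m$ and a mean time between false alarms $\Gamma\ge(n/\beta)^3$, the minimax detection delay is, with high probability, of order
$$\beta^{-1}\,n^{\min\{1,\,4/(m-1)\}}\log\Gamma .$$
This holds up to constants for $m\ge6$ and up to powers of $\log n$ for $2\le m\le5$. For fixed $\beta$, order $\log n$ actions are necessary and sufficient to keep the delay at $O(\log\Gamma)$. The slowdown depends on the attacker's memory. For fixed $m$, stationary attacks that use only the last two true states leak information at a rate at least proportional to $\beta$, uniformly in $n$. An attacker who also remembers its previous report forces the polynomial delay.

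## I. Introduction

Vehicles, sensor networks and other cyber-physical systems act on measurements that an adversary may replace in transit. An adversary who knows the plant and a deterministic control law can simulate a plausible trajectory, so passive monitoring does not suffice. In *dynamic watermarking*, the controller privately randomizes its actions and checks that the reported states respond correctly.

Tang, Song and Gupta [1] brought this defense to finite Markov decision processes (MDPs). Their delay bound is the alarm threshold divided by an information number $I(Q,R)$, which depends on the attack. We ask how small an attacker can make this number in a large plant, and how long the best detector must then wait.

Size matters for the following reason. Every true transition carries evidence about the secret action. When there are many states, some false transition carries almost the same evidence, and the attacker can report it instead.

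### A. Related Work

Watermarking of linear systems goes back to Mo and Sinopoli [2]. Satchidanandan and Kumar [3] obtained guarantees against arbitrary sensor attacks, and Naha et al. [4] studied delay against control cost. For MDPs, [5]–[7] treat attacks on the actions, and [8] treats an attacker who must learn the kernel. The closest work is [1], which analyzes one fixed stationary attack with two steps of state memory. We know of no earlier result on how the minimax delay of watermarking grows with the numbers of states and actions.

Our proofs borrow several ideas. The duality between simulating a channel and testing against convex functions is due to Blackwell [9] and Strassen [10]. A statistical version is studied in [11]. Gradients of convex functions as scores come from Savage [12], and their use against garbled reports is familiar in information elicitation [13]. The rate $n^{-2/d}$ for empirical averages of convex functions, with its transition at $d=4$, comes from Bronshtein's entropy bound [14] together with classical chaining and bump constructions [15]. We use Page's CUSUM recursion [16] and Lai's change-of-measure argument [17].

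### B. Contribution of the Paper

For a uniformly random kernel and a uniform watermark, we prove three results.

1. For fixed $m$, we find the exponent of $n$ in the minimax delay against persistent attacks of arbitrary memory. One fixed score table handles all such attacks, although the detector never learns the true state. The matching attack reproduces the response to the nominal action exactly, which makes the dependence on $\beta$ sharp as well.
2. We show that the growth in $n$ persists when $m=o(\log n)$ and disappears when $m$ exceeds a large multiple of $\log n$.
3. For fixed $m$, we show that $I(Q,R)\ge c\beta$, with $c$ independent of $n$, for every attack in the class of [1] that lies a fixed fraction of the time. That attack model therefore hides the slowdown.

### C. Outline

Section II gives the model. Section III presents the detector and the delay bounds. Section IV treats two-step attacks, Section V gives a control example, and Section VI concludes. Proofs are in the appendices.

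### D. Notations

We write $[n]=\{1,\dots,n\}$, $d=m-1$ and $\kappa=\min\{1,4/d\}$. Relative entropy is $D(\cdot\|\cdot)$. "With high probability" (w.h.p.) refers to the draw of the kernel as $n\to\infty$. Positive constants $c,C$ may change between lines and depend only on $m$ and $\epsilon$ unless stated otherwise. We fix a partition of $[n]$ into two *halves* whose sizes differ by at most one.

## II. Problem Formulation

The state space is $[n]$ and the action space is $[m]$, with $m\ge2$. The row vector $R_{xa}=R(\cdot|x,a)$ is the law of the next state.

**Assumption 1.** The rows $R_{xa}$ are independent and uniform on the probability simplex. The kernel is drawn once and is known to both parties.

A statement that holds w.h.p. thus holds for all kernels outside a set of vanishing relative volume. The evidence carried by a transition $x\to i$ is its *likelihood vector*
$$W_{xi}=(W_{xia})_{a\in[m]},\qquad W_{xia}=nR(i|x,a).$$

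At time $t$ the plant is in state $X_t$, and the controller receives a report $Y_t$.

**Assumption 2.** The controller draws $A_t$ with fresh private randomness from
$$\tilde\gamma(a|Y_t)=(1-\beta)\mathbf 1\{a=\gamma^*(Y_t)\}+\beta/m ,$$
where $\beta\in(0,1]$ and $\gamma^*$ is a deterministic policy.

The policy $\gamma^*$ may depend on $R$. In particular, it may be optimal for any given cost.

### A. The Attack Model

Reports are truthful up to and including an unknown time $\tau$. Let $\mathcal F_t$ contain the states and reports up to time $t$, the actions up to time $t-1$, and the attacker's past randomness.

**Assumption 3.** For $t\ge\tau$, the attacker draws $Y_{t+1}\sim\phi_t(\cdot|X_{t+1})$, where $\phi_t$ is any $\mathcal F_t$-measurable stochastic matrix. It knows $\gamma^*$, $\beta$ and the detector.

Only the current action $A_t$ is hidden. Fix $\epsilon\in(0,1)$. An attack is *persistent* if
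$$\mathbb P(Y_{t+1}\ne X_{t+1}\mid\mathcal F_t)\ge\epsilon\qquad\text{for all }t\ge\tau .$$

### B. Sequential Hypothesis Testing

A detector is a stopping time $T\ge1$ for the controller's observations. Its mean time between false alarms is $\mathbb E_\infty T$, where $\tau=\infty$ means no attack. Its worst mean delay and the minimax delay are
$$\mathrm{MD}(T)=\sup_{\tau,\phi}\mathbb E_{\tau,\phi}[T-\tau\mid T>\tau],\qquad 
\mathrm{MD}^*(\Gamma)=\inf_{T:\ \mathbb E_\infty T\ge\Gamma}\mathrm{MD}(T).$$
The supremum is over persistent attacks and times with $\mathbb P_\infty(T>\tau)>0$.

## III. Change Detection for Dynamic Watermarking

Our detector uses a table of scores $s_t=s(Y_t,A_t,Y_{t+1})$. Let $B\ge1$ and $0<\delta\le1$. Call $s$ a *$(B,\delta)$-score* if the following conditions hold.

- $|s|\le B$. Without attack, $\mathbb E[s_t|\mathcal F_t]=0$ and $\mathbb E[s_t^2|\mathcal F_t]\le B$.
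- There is $V:[n]\to[-B,B]$ such that, with $Z_t=V(X_t)-V(Y_t)$, every attack satisfies
$$\mathbb E[s_t+Z_{t+1}-Z_t\mid\mathcal F_t]\le-\delta\,\mathbf 1\{X_t\ne Y_t\}.\tag{1}$$

Given such a score and $\Gamma\ge2$, set $\lambda=\epsilon\delta/(2B)$, $S_0=0$, and
$$S_{t+1}=\max\{0,\ S_t-\lambda s_t-\lambda^2B\},\qquad T=\inf\{t:S_t\ge\log(2\Gamma)\}.\tag{2}$$

**Lemma 1.** *The detector (2) satisfies $\mathbb E_\infty T\ge\Gamma$ and*
$$\mathrm{MD}(T)\le \frac{4B(\log(2\Gamma)+3)}{\epsilon^2\delta^2}.$$

**Proof:** See Appendix A. ∎

For the converse we use stationary attacks $\phi_t=\phi^{X_tY_t}$, which remember the previous state and the previous report.

**Lemma 2.** *Suppose that*
$$\sum_a\tilde\gamma(a|y)\max_xD(R_{xa}\phi^{xy}\|R_{ya})\le\bar I\qquad\text{for all }y .$$
*Against this attack, every detector with $\mathbb E_\infty T\ge\Gamma\ge256$ has*
$$\sup_\tau\mathbb E_{\tau,\phi}[T-\tau\mid T>\tau]\ge\tfrac13\min\Big\{\sqrt\Gamma,\ \frac{\log\Gamma}{8\bar I}\Big\}.$$
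*The same bound holds under any history-dependent randomized control policy if $\bar I$ bounds each of the divergences.*

**Proof:** See Appendix A. ∎

### A. Performance Bounds on Delay and False Alarm

**Theorem 3.** *Fix $m\ge2$ and $\epsilon\in(0,1)$. Under Assumptions 1–3, w.h.p. the following holds for all $\gamma^*$, all $\beta\in(0,1]$ and all $\Gamma\ge(n/\beta)^3$:*
$$c\,n^{4/(m-1)}\le\frac{\beta\,\mathrm{MD}^*(\Gamma)}{\log\Gamma}\le C\,n^{4/(m-1)}\qquad(m\ge6),$$
$$\frac{c\,n}{\log^7n}\le\frac{\beta\,\mathrm{MD}^*(\Gamma)}{\log\Gamma}\le C\,n\log^3n\qquad(2\le m\le5).$$
*The upper bounds are attained by (2). The lower bounds are forced by one attack of the form $\phi^{X_tY_t}$, which at each step reports a state in the wrong half with probability $1-o(1)$. The lower bounds for $\beta=1$ also hold under every history-dependent randomized control policy.*

**Proof:** See Appendix B. ∎

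The last assertion shows that no adaptive watermark can improve the exponent.

Informally, the directions of the $n$ likelihood vectors at a state form a cloud in dimension $d$, with spacing $n^{-1/d}$. By averaging nearby true transitions, the attacker imitates a false one with a second-order error $n^{-2/d}$. Relative entropy squares this error. For $d<4$, the sampling fluctuation $n^{-1/2}$ of the whole cloud is larger and sets the rate.

### B. A Growing Number of Actions

**Theorem 4.** *Let $m=m(n)\ge2$, under Assumptions 1–3.*

*(a) If $m=o(\log n)$, then for every constant $M$, w.h.p. $\mathrm{MD}^*(\Gamma)\ge M\log\Gamma$ for all $\gamma^*$, $\beta$ and $\Gamma\ge n$.*

*(b) There is an absolute constant $C$ such that, if $m\ge C\log n$, then w.h.p. $\mathrm{MD}^*(\Gamma)\le C\log\Gamma/(\beta\epsilon^2)$ for all $\gamma^*$, $\beta$ and $\Gamma\ge2$.*

**Proof:** See Appendix E. ∎

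## IV. Attacks with Two Steps of Memory

The analysis in [1] assumes $Y_{t+1}\sim\phi(\cdot|X_t,X_{t+1})$ for a fixed $\phi$, on the ground that these two states suffice to estimate the action. We call this a *two-step attack*.

Under a stationary law of $(X_t,Y_t)$, let $\pi$ be the law of $Y_t$. Let $Q_{ya}$ be the law of $Y_{t+1}$ given $Y_t=y$ and $A_t=a$. The information number of [1] is
$$I(Q,R)=\sum_{y,a}\pi(y)\tilde\gamma(a|y)D(Q_{ya}\|R_{ya}).$$

**Theorem 5.** *Fix $m\ge2$ and $\epsilon\in(0,1)$. Under Assumptions 1 and 2, w.h.p. the following holds for all $\gamma^*$ and $\beta$.*

*(a) Every two-step attack with stationary probability $\mathbb P(Y_t\ne X_t)\ge\epsilon$ has $I(Q,R)\ge c\beta$.*

*(b) The attack of Theorem 3, which also uses $Y_t$, has $\mathbb P(Y_t\ne X_t)=1-o(1)$ and $I(Q,R)\le\beta n^{-\kappa+o(1)}$ under every stationary law.*

**Proof:** See Appendix F. ∎

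Thus the coefficient $1/I(Q,R)$ in the delay bound of [1] stays bounded in $n$ for the attacks considered there, provided they lie a fixed fraction of the time. One additional stored symbol makes it grow polynomially.

## V. Application to the Trade-off between Control Loss and Delay

Suppose action 1 is required in the first half of the state space and action 2 in the second. Any other choice costs one unit. The optimal policy has zero cost, and the watermark costs $\ell=\beta(1-1/m)$ per step. In the setting of Theorem 3,
$$\ell\cdot\mathrm{MD}^*(\Gamma)=n^{\kappa+o(1)}\log\Gamma .$$

| Number of actions $m$ | 2 to 5 | 6 | 9 | 17 |
|---|---|---|---|---|
| Exponent $\kappa$ | 1 | 4/5 | 1/2 | 1/4 |

The attack behind this bound is harmful. Once it is under way, the controller almost always sees the wrong half, so the expected cost per step is at least $1-\beta/m-o(1)$.

## VI. Conclusion

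On a uniformly random MDP with a fixed action set, the minimax delay of watermarking grows polynomially in the number of states. The exponent first improves at six actions, and order $\log n$ actions remove the growth. The two-step attack model does not show this effect.

A logarithmic gap remains for $m\le5$, and the constant in Theorem 5(a) is not explicit. Uniformly random kernels are dense, so sparse or structured plants, including the queue in [1], need a separate analysis.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Put $\xi_t=-\lambda s_t-\lambda^2B$. Since $|\lambda s_t|\le1/2$, the inequality $e^z\le1+z+z^2$ gives $\mathbb E_\infty[e^{\xi_t}|\mathcal F_t]\le1$. Also $e^{S_{t+1}}\le1+e^{S_t}e^{\xi_t}$. Hence $e^{S_t}-t$ is a supermartingale without attack. If $\mathbb E_\infty T<\infty$, optional stopping and Fatou's lemma give $2\Gamma\le1+\mathbb E_\infty T$.

Under attack, condition on $T>\tau$ and let $T'=\min\{T,\tau+N\}$. Then
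$$\sum_{t=\tau}^{T'-1}\xi_t\le S_{T'}\le\log(2\Gamma)+1 .$$
Sum (1), using $Z_\tau=0$, $\lambda|Z_{T'}|\le1$ and $\lambda^2B=\lambda\delta\epsilon/2$. This gives
$$\mathbb E\sum_{t=\tau}^{T'-1}\Big(\mathbf 1\{X_t\ne Y_t\}-\frac\epsilon2\Big)\le\frac{\log(2\Gamma)+2}{\lambda\delta}.$$
By persistence, the left side is at least $\frac\epsilon2\mathbb E[T'-\tau]-1$. Let $N\to\infty$. ∎

**Lemma 2.** Let $\Delta\ge1$ be the supremum, which we may assume finite. Put $L=\lceil2\Delta\rceil\le3\Delta$. We may assume $L\le\sqrt\Gamma$.

Some multiple $\tau$ of $L$ satisfies $\mathbb P_\infty(T\le\tau+L\mid T>\tau)\le L/\Gamma$. Otherwise $\mathbb E_\infty T\le L\sum_{k\ge0}\mathbb P_\infty(T>kL)<\Gamma$. If the attack starts at this $\tau$, Markov's inequality makes the same conditional probability at least $1/2$.

Given the controller's history, with $Y_t=y$ and $A_t=a$, the attacked law of $Y_{t+1}$ is a mixture over $x$ of the rows $R_{xa}\phi^{xy}$. The action rule is the same under both hypotheses. By convexity and the chain rule, the next $L$ steps have relative entropy at most $L\bar I$. Data processing now gives
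$$L\bar I\ge\tfrac12\log(\Gamma/L)-\log2\ge\tfrac18\log\Gamma .\qquad∎$$

## Appendix B: Proof of Theorem 3

The theorem follows from two lemmas. Let $\delta=cn^{-2/d}$ for $d\ge4$ and $\delta=cn^{-1/2}\log^{-3/2}n$ for $d\le3$, with $c$ small.

**Lemma 6.** *W.h.p. there are differentiable convex functions $g_y$ on $(0,\infty)^m$, homogeneous of degree one and with $\|\nabla g_y\|\le C$, and a function $V:[n]\to[-m,m]$, with the following properties. Writing $G_y(x)=\frac1n\sum_ig_y(W_{xi})$,*
$$G_y(x)-V(x)\le G_y(y)-V(y)-2\delta\quad(x\ne y),\qquad \max_{x,a}|R_{xa}V|\le\delta/2 .$$

**Proof:** See Appendix C. ∎

**Lemma 7.** *W.h.p., for all states $x,y$ and every action $a^*$, there is a stochastic matrix $\phi$ such that:*

1. *$R_{xa^*}\phi=R_{ya^*}$;*
2. *$D(R_{xa}\phi\|R_{ya})\le\rho:=C(n^{-\kappa}+n^{-1}\log^{d+3}n)$ for every $a$;*
3. *if $i\sim R_{xa}$ and $j\sim\phi(\cdot|i)$, then $i$ and $j$ lie in opposite halves with probability $1-o(1)$, uniformly in $x,y,a,a^*$.*

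**Proof:** See Appendix D. ∎

**Upper bounds.** Put $v_{yj}=\nabla g_y(W_{yj})$ and
$$s(y,a,j)=\frac{v_{yj}(a)}{\tilde\gamma(a|y)}-G_y(y)+V(j)-R_{ya}V .$$
Convexity and homogeneity give $\langle v_{yj},w\rangle\le g_y(w)$, with equality at $w=W_{yj}$. Given $\mathcal F_t$, with $(X_t,Y_t)=(x,y)$, the first term of the score therefore has mean
$$\frac1n\sum_{i,j}\phi_t(j|i)\langle v_{yj},W_{xi}\rangle\le G_y(x).\tag{3}$$
Equality holds without attack, so the score then has mean zero.

Since $\tilde\gamma\ge\beta/m$, both $|s|$ and the conditional second moment are at most $C/\beta$. By (3), the left side of (1) is at most
$$G_y(x)-G_y(y)-V(x)+V(y)+\sum_a\tilde\gamma(a|y)(R_{xa}V-R_{ya}V).$$
This is zero if $x=y$ and at most $-\delta$ otherwise. So $s$ is a $(C/\beta,\delta)$-score, and Lemma 1 applies.

**Lower bounds.** Take $\phi^{xy}$ from Lemma 7 with $a^*=\gamma^*(y)$. This attack is persistent for large $n$. Lemma 2 applies with $\bar I=\beta\rho$, or with $\bar I=\rho$ under an arbitrary policy. Finally, $\Gamma\ge(n/\beta)^3$ implies $\sqrt\Gamma\ge n\log\Gamma/(6\beta)$, so both terms of the minimum have at least the claimed order. ∎

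**Probabilistic tools.** We use Bernstein's inequality [18, Theorem 2.10]. If independent variables $\zeta_i$ satisfy $\sum_i\mathbb E|\zeta_i|^p\le\frac12p!\,vb^{p-2}$ for all integers $p\ge2$, then
$$\mathbb P\Big(\Big|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|>\sqrt{2vt}+bt\Big)\le2e^{-t}.$$

Below, $W$ denotes a vector of $m$ independent mean-one exponentials. The following standard comparison, in the spirit of [19], lets us replace likelihood vectors by independent copies of $W$.

**Lemma 8.** *If $|\mathcal I|\le3n/4$, the law of $(W_{xi})_{i\in\mathcal I}$ has density at most $C_0^m$ relative to independent copies of $W$, where $C_0$ is absolute.*

**Proof:** For one action, $(W_{xia})_i$ consists of independent exponentials conditioned to sum to $n$. Let $f_k$ be the density of a sum of $k$ exponentials. The density ratio is $f_{n-|\mathcal I|}(n-\sum_{i\in\mathcal I}w_i)/f_n(n)$. Stirling's formula bounds the numerator above and the denominator below by absolute multiples of $n^{-1/2}$. The $m$ actions are independent. ∎

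## Appendix C: Proof of Lemma 6

We perturb the Euclidean norm by small bumps whose signs record the fluctuations of the cloud at $y$.

**Construction.** Write $u(w)=(w_a/w_m)_{a<m}$. Divide $[1,2]^d$ into $K=p^d$ equal cubes, with lower corners $u_q$. Take $p=\lfloor n^{1/d}\rfloor$ if $d\ge4$. Take $p=\lceil(C'\log n)^{1/d}\rceil$ if $d\le3$, with $C'$ large. Fix a nonzero smooth $\psi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$, and put
$$\Psi_q(w)=w_m\,\psi\big(p(u(w)-u_q)\big).$$
The supports are disjoint, so $\sum_q\Psi_q(w)\le w_m$.

Split $[n]$ into three nearly equal blocks $\mathcal I_1,\mathcal I_2,\mathcal I_3$, and define
$$F_q(x,b)=\sum_{i\in\mathcal I_b}\big(\Psi_q(W_{xi})-\mathbb E\Psi_q(W)\big),\qquad\sigma_{yq}=\operatorname{sign}F_q(y,1),$$
$$g_y(w)=\|w\|_2+c_0p^{-2}\sum_q\sigma_{yq}\Psi_q(w).$$

The Hessian of $\sqrt{1+\|u\|^2}$ is uniformly positive definite on $[1,2]^d$, and the perturbation has Hessian $O(c_0)$ in $u$. For small $c_0$, the function $g_y$ is therefore the perspective of a convex function. It is convex, homogeneous and has bounded gradient.

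**Separation.** First suppose that the likelihood vectors are independent copies of $W$. The pair $(W_m,u(W))$ has density $w^d\exp(-w(1+\sum_au_a))$. Hence $\mathbb E\Psi_q(W)^r\asymp1/K$ for $r=1,2,4$. As $K\to\infty$ and $K\le n$,
$$\mathbb EF_q^2\asymp n/K,\qquad\mathbb EF_q^4\le C(n/K)^2 .$$
Hölder's inequality gives $\mathbb E|F_q|\ge(\mathbb EF_q^2)^{3/2}/(\mathbb EF_q^4)^{1/2}\ge c\sqrt{n/K}$.

The $i$th Doob martingale difference of $\sum_q|F_q(y,1)|$ has absolute value at most $W_{yim}+1$. Its conditional moment generating function is thus at most $e^{Ct^2}$ for $|t|\le1/2$. With probability at least $1-n^{-3}$,
$$\sum_q|F_q(y,1)|\ge c\sqrt{nK}-C\sqrt{n\log n}.\tag{4}$$

For $(x,b)\ne(y,1)$, condition on the signs $\sigma_{yq}$ and apply Bernstein's inequality. With probability at least $1-n^{-3}$,
$$\Big|\sum_q\sigma_{yq}F_q(x,b)\Big|\le C\sqrt{n\log n}.\tag{5}$$
The constants in (4) and (5) do not depend on $C'$. Each event involves at most two blocks. By Lemma 8 and a union bound, all of them hold w.h.p. under Assumption 1.

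Let $V(x)$ be $\frac1n\sum_i\|W_{xi}\|_2$ minus its expectation, so that $|V|\le m$. For $x\ne y$ and $C'$ large, (4) and (5) give
$$[G_y(y)-V(y)]-[G_y(x)-V(x)]\ge cp^{-2}\sqrt{K/n}\ge2\delta .$$

**The bound on $R_{xa}V$.** The variables $V(i)$ are independent, bounded and centered. Apply Lemma 8 and Bernstein's inequality to each half. This gives $|V(i)|\le C\sqrt{\log n/n}$ except with probability $O(n^{-3})$. Truncation at this level changes their means by $O(n^{-3})$.

W.h.p. every entry of $R$ is at most $C\log n/n$, and then $\sum_iR(i|x,a)^2\le C\log n/n$. The $V(i)$ with $i\ne x$ are independent of $R_{xa}$. Apply Hoeffding's inequality conditionally on that row, and bound the term $i=x$ directly. W.h.p.,
$$\max_{x,a}|R_{xa}V|\le Cn^{-1}\log^{3/2}n=o(\delta).\qquad∎$$

## Appendix D: Proof of Lemma 7

By symmetry and a union bound, take $a^*=m$. We first reproduce most of each target likelihood vector exactly. We then distribute the remainder so that coordinate $m$ is exact.

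**Step 1: Cones and concentration.** Let $k$ range over vectors in $\mathbb Z_{\ge0}^m$ with $\min_ak_a=0$, and put $|k|=\sum_ak_a$. Define
$$\omega_k(w)=2^{k_m}w_m,\qquad u_k(w)=\Big(\frac{2^{k_a}w_a}{\omega_k(w)}\Big)_{a<m},\qquad\mathcal C_k=\{w:u_k(w)\in[1,2)^d\}.$$
These cones partition $(0,\infty)^m$. On $\mathcal C_k$ we have $\omega_k\le\|w\|_1\le2m\,\omega_k$. The substitution $z_a=2^{k_a}w_a$ therefore gives
$$\mathbb E[e^{\omega_k(W)/2};W\in\mathcal C_k]\le C2^{-|k|},\qquad\mathbb E[\omega_k(W);W\in\mathcal C_k]\ge c2^{-|k|}.\tag{6}$$
Set
$$N_k=n2^{-|k|},\qquad\eta_k=N_k^{-\kappa/2}+N_k^{-1/2}\log n,$$
$$M_k(g)=\tfrac n2\,\mathbb E[\omega_k(W)g(u_k(W));W\in\mathcal C_k].$$
In particular, $M_k(1)\asymp N_k$.

Let $\mathcal G$ be the class of convex, 1-Lipschitz functions on $[1,2]^d$ bounded in absolute value by 1. We claim that w.h.p. the following hold for all $x$, all $k$ and both halves $H$.

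(a) All $W_{xia}$ lie in $[n^{-3},n]$. Hence only the $O(\log^dn)$ cones with $\max_ak_a\le C\log n$ can be occupied.

(b) $\sum_{i:W_{xi}\in\mathcal C_k}\|W_{xi}\|_1\le C(N_k+\log n)$.

(c) If $N_k\ge\log^2n$, then
$$\sup_{g\in\mathcal G}\Big|\sum_{i\in H:\,W_{xi}\in\mathcal C_k}\omega_k(W_{xi})\,g(u_k(W_{xi}))-M_k(g)\Big|\le C_1\eta_kN_k .$$

Claim (a) follows from $\mathbb P(W_{xia}<n^{-3})\le n^{-3}$. For the others, Lemma 8 lets us use independent vectors in each half. For a fixed $g$, (6) and Bernstein's inequality bound the deviation of the sum from its mean by $C\|g\|_\infty(\sqrt{N_kt}+t)$, except with probability $2e^{-t}$. Taking $g=1$ and $t=3\log n$ proves (b).

By Bronshtein's theorem [14], $\mathcal G$ has a $2^{-r}$-net in the supremum norm with at most $\exp(C2^{rd/2})$ elements. Chain through these nets up to $r_0=\lceil(2/d)\log_2N_k\rceil$. At level $r$, use $t=C(2^{rd/2}+\log n)$, which is $O(N_k)$. Except with probability $n^{-3}$, the supremum is at most
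$$C\sum_{r\le r_0}2^{-r}\sqrt{N_k(2^{rd/2}+\log n)}+C2^{-r_0}N_k\le C\eta_kN_k .$$
Replacing $|H|$ by $n/2$ costs $O(1)$. This proves (c).

The rest of the proof is deterministic. Put $\theta_k=\Lambda\eta_k$, with $\Lambda$ a large constant. Call $k$ *regular* if $\theta_k\le1/2$.

Let $\mathcal C_k^+=\{w:u_k(w)\in[1/4,8)^d\}$. It is a union of $5^d$ cones $\mathcal C_l$, called the neighbors of $k$. This relation is symmetric, and neighbors satisfy $\|l-k\|_\infty\le4$. For large $\Lambda$, claim (c) applies to every neighbor of a regular $k$. It shows that each half has $\omega_k$-weight at least $cN_k$ in that neighbor, with $c$ independent of $\Lambda$.

**Step 2: Exact reproduction in a regular cone.** Fix $x,y$, and write $w_i=W_{xi}$ and $w'_j=W_{yj}$. For a regular $k$ and opposite halves $H,H'$, put
$$\mathcal I=\{i\in H:w_i\in\mathcal C_k\},\quad\mathcal I^+=\{i\in H:w_i\in\mathcal C_k^+\},\quad\mathcal J=\{j\in H':w'_j\in\mathcal C_k\}.$$
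We claim that there are $f_{ij}\ge0$, for $i\in\mathcal I^+$ and $j\in\mathcal J$, with
$$\sum_if_{ij}w_i=w'_j,\qquad\sum_jf_{ij}\le\mathbf 1\{i\in\mathcal I\}+C_2\eta_k ,\tag{7}$$
where $C_2$ is independent of $\Lambda$.

If not, separate $(w_j')_j$ from the compact convex set of attainable arrays. This gives vectors $v_j$ for which $G(w)=\max\{0,\max_j\langle v_j,w\rangle\}$ satisfies
$$\sum_{\mathcal J}G(w'_j)-\sum_{\mathcal I}G(w_i)>C_2\eta_k\sum_{\mathcal I^+}G(w_i).\tag{8}$$
Write $G=\omega_k\,g(u_k)$, where $g$ is nonnegative and convex.

Consider the $2^d$ corner boxes whose sides are $[1/4,1/2)$ or $[4,8)$. Each has sample weight at least $cN_k$. Each therefore contains a point at which
$$g\le M:=(cN_k)^{-1}\sum_{\mathcal I^+}G(w_i).$$
Any point of $[1/2,4]^d$ has one of these points in each closed orthant around it, so it lies in their convex hull. Thus $0\le g\le M$ on $[1/2,4]^d$, and $g$ is $2M$-Lipschitz on $[1,2]^d$.

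By (c), the left side of (8) is at most $4MC_1\eta_kN_k$. This contradicts (8) once $C_2\ge4C_1/c$, and proves (7).

Now set $\phi^0_{ij}=(1-\theta_k)f_{ij}$ for targets $j$ in a regular cone $k$, using both choices of $H$. Set all other entries to zero.

If $w_i$ is in a regular cone $l$, row $i$ sums to at most $1-\theta_l+C_3\eta_l$, with $C_3$ independent of $\Lambda$. Any other row sums to at most $5^dC_2/(2\Lambda)$. Fix $\Lambda$ large enough that the residuals $r_i=1-\sum_j\phi^0_{ij}$ are nonnegative and satisfy
$$r_i\ge\theta_l/2\qquad\text{when }w_i\in\mathcal C_l\text{ and }l\text{ is regular}.\tag{9}$$

Let $\vartheta_j=\theta_k$ if $w'_j$ is in a regular cone $k$, and $\vartheta_j=1$ otherwise. Then $\sum_i\phi^0_{ij}w_i=(1-\vartheta_j)w'_j$. Both clouds sum to $(n,\dots,n)$, so $\sum_ir_iw_i=\sum_j\vartheta_jw'_j$.

Irregular cones have $N_k\le C\log^2n$. By (a) and (b), their total $\ell_1$-mass is $O(\log^{d+2}n)$. Also,
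$$\theta_kN_k\le2^{-(|k|-|l|)/2}\,\theta_lN_l\qquad\text{when }|l|\le|k| .\tag{10}$$
Summing over cones gives
$$\Big\|\sum_ir_iw_i\Big\|_1\le C\theta_0n=o(n).\tag{11}$$

**Step 3: Distributing the remainder.** Source $i$ has *supply* $r_iw_{im}$, and target $j$ has *demand* $\vartheta_jw'_{jm}$. The totals agree. Moving an amount $z$ from $i$ to $j$ means adding $z/w_{im}$ to $\phi^0_{ij}$. Any allocation that meets all demands gives a stochastic matrix with property 1. Property 3 then follows from (11).

It remains to choose the allocation so that property 2 holds. Let $e_j\in\mathbb R^m$ be the vector that it adds to target $j$.

Fix a large integer $L$. Serve each regular cone $k$ with $\max_ak_a\ge L$ from the cone $l$ given by $l_a=\max\{k_a-L,0\}$. This cone is regular, $|l|\le|k|-L$, and $l_m\le k_m$.

The demand of $k$ is at most $C\theta_kN_k2^{-k_m}$. By (9), the supply of $l$ is at least $c\theta_lN_l2^{-l_m}$. At most $(L+1)^m$ cones draw on $l$. By (10), the supply suffices once $C(L+1)^m2^{-L/2}\le c$. Coordinate ratios in the two cones differ by a factor of at most $2^{L+1}$, so these targets satisfy
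$$0\le e_{ja}\le C\vartheta_jw'_{ja}.\tag{12}$$

Next, split every remaining supply among the remaining targets in proportion to their demands. The cone $k=0$ alone has demand at least $c\theta_0n$. By (11), these targets receive $e_{ja}\le C\vartheta_jw'_{jm}$. The regular ones have $\max_ak_a<L$, so their coordinates are comparable, and (12) holds for them too.

**Step 4: Relative entropy.** Put $q_j=(1-\vartheta_j)w'_{ja}+e_{ja}$. Then
$$nD(R_{xa}\phi\|R_{ya})=\sum_j\Big(q_j\log\frac{q_j}{w'_{ja}}-q_j+w'_{ja}\Big).$$
By (12), a regular target contributes at most $(q_j-w'_{ja})^2/w'_{ja}\le C\vartheta_j^2w'_{ja}$. By (a), an irregular target contributes at most $C\|w'_j\|_1\log n$. The total is at most
$$C\sum_{k\text{ regular}}\big(N_k^{1-\kappa}+\log^2n\big)+C\log^{d+3}n\le C\big(n^{1-\kappa}+\log^{d+3}n\big).$$
Here $\sum_k2^{-(1-\kappa)|k|}$ converges if $\kappa<1$, and there are $O(\log^dn)$ regular cones in every case. This proves property 2. ∎

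## Appendix E: Proof of Theorem 4

**Part (a).** Fix $J=2^r$, and divide $(0,\infty)$ into $J$ intervals of equal exponential probability. Let $\bar w$ be the conditional mean of the exponential law on the interval containing $w$. Products of these intervals form $J^m=n^{o(1)}$ cells.

On a true transition $x\to i$, with previous report $y$, the attacker picks $j$ uniformly among the states of the opposite half for which $W_{yj}$ lies in the cell of $W_{xi}$.

The factor in Lemma 8 is $n^{o(1)}$. Bernstein's inequality and a union bound show that w.h.p., for every state and half, all cell counts and all coordinate sums within cells are $1+o(1)$ times their means in the independent model. So the attack is well defined, and uniformly
$$n(R_{xa}\phi^{xy})(j)=(1+o(1))\bar W_{yja}.$$

Let $E$ be a mean-one exponential. The variable $\bar E\log(\bar E/E)$ has exponential tails, so the same argument applies to its empirical mean and to that of its absolute value. Every divergence is therefore $\Delta_J+o(1)$, where Jensen's inequality gives
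$$\Delta_J=\mathbb E[\bar E\log(\bar E/E)]\le\mathbb E[(E-\bar E)\log E]\le\|E-\bar E\|_2\|\log E\|_2 .$$
This tends to zero as $J\to\infty$. Choose $J$ large in terms of $M$ and apply Lemma 2.

**Part (b).** All constants here are absolute. For $b\le p=\lfloor m/2\rfloor$, put $\Delta_{xib}=W_{xi,2b-1}-W_{xi,2b}$ and
$$v_{xi}(2b-1)=-v_{xi}(2b)=m^{-1}\operatorname{sign}\Delta_{xib}.$$
An unpaired action gets the value zero. Then
$$\langle v_{xi}-v_{yj},W_{xi}\rangle=\frac2m\sum_b|\Delta_{xib}|\,\mathbf 1\{\Delta_{xib}\Delta_{yjb}<0\}\ge0 .\tag{13}$$

For $x\ne y$ the summands are independent. Each is at least 1 with probability tending to $1/(2e)>1/6$. By Hoeffding's inequality, at least $p/7$ of them are at least 1, except with probability $e^{-cm}$. If $m\ge C\log n$, then w.h.p. (13) is at least $1/8$ for all $x\ne y$ and all $i,j$.

Next put
$$G(x)=\frac1n\sum_i\langle v_{xi},W_{xi}\rangle=\frac1m\sum_b\|R_{x,2b-1}-R_{x,2b}\|_1\in[0,1].$$
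Hoeffding's inequality also gives $|G(x)-G(y)|\le1/16$ for all $x,y$, w.h.p.

The computation in (3) now shows that $s(y,a,j)=v_{yj}(a)/\tilde\gamma(a|y)-G(y)$ is a $(2/\beta,1/16)$-score with $V=0$. Apply Lemma 1. ∎

## Appendix F: Proof of Theorem 5

Part (b) follows from Lemma 7 and convexity, since $Q_{ya}$ is a mixture of the rows $R_{xa}\phi^{xy}$. For part (a), we show that a nearly invisible two-step attack is close to a relabeling of the states, and that this relabeling is close to the identity.

**Step 1: Properties of the kernel.** Write $R(i|x,a)=E_{xia}/\sum_jE_{xja}$ with independent exponentials. The variables $U_{xi}=E_{xi1}/(E_{xi1}+E_{xi2})$ are independent and uniform on $(0,1)$. Define label matrices by $\xi^L_{xi}=\lceil LU_{xi}\rceil$. The following hold w.h.p.

(P1) Uniformly in $x$, the empirical law of the vectors $(E_{xi})_i$ converges to that of $W$, weakly and in first moments, at a deterministic rate. The same then holds for $(W_{xi})_i$.

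(P2) For $L\le\log n$, two distinct rows of $\xi^L$ agree in at most $2n/L$ places. Each label occurs at most $2n/L$ times in a column.

(P3) If at least three quarters of the entries of a $J\times J'$ submatrix of $\xi^2$ agree with a function of the column, then $JJ'\le6n\max\{Je^{-J/32},J'e^{-J'/32}\}$.

(P4) If $f:[n]\to[n]$ moves $k\ge\sqrt n$ points, then $\xi^2_{f(x)f(i)}\ne\xi^2_{xi}$ for at least $kn/16$ pairs.

Properties (P1) and (P2) follow from Bernstein's inequality and union bounds.

For (P3), there are at most $H=(en/J)^J(2en/J')^{J'}$ choices of submatrix and function. Each succeeds with probability at most $e^{-JJ'/8}$. Since $\sum_{J,J'}H^{-1}=o(1)$, w.h.p. every success has $JJ'<16\log H$. Then $J'<32\log(en/J)$ or $J<32\log(2en/J')$, which gives (P3).

For (P4), choose a set $S$ with $|S|\ge k/4$ and $f(S)\cap S=\emptyset$. One exists because, for a uniformly random subset $S_0$, the set $\{x\in S_0:f(x)\notin S_0\}$ has mean size $k/4$. Given the rows outside $S$, the number of mismatches in $S\times[n]$ is binomial with parameter $1/2$. It is below $|S|n/4$ with probability at most $e^{-kn/32}$. Sum over the $n^n$ maps.

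Now take any sequence, with $n\to\infty$, of kernels with these properties, policies, strengths $\beta$ and two-step attacks for which $I(Q,R)/\beta\to0$. It suffices to prove that the stationary probability of $Y_t\ne X_t$ tends to zero.

**Step 2: A reference law.** Let $\mathbb P$ describe the stationary system, except that $A_1$ is replaced by an independent uniform element of $\{1,2\}$. Under $\bar{\mathbb P}$, let $X_0,X_1,X_2$ be independent and uniform, with $Y_t\sim\phi(\cdot|X_{t-1},X_t)$ for $t=1,2$.

By (P1), for any mixtures $p$ of rows of $R$ and any sets $S$,
$$p(S)\to0\iff|S|/n\to0 .\tag{14}$$

On $(X_0,X_1,Y_1,X_2,Y_2)$, the density $d\mathbb P/d\bar{\mathbb P}$ is a product of three factors $np(X_t)$. Each $p$ is a conditional law of $X_t$, and hence a mixture of rows. Let $M\to\infty$ arbitrarily. The set $\{np>M\}$ has size $o(n)$, and $\{np<1/M\}$ has $p$-mass $o(1)$. By (14), the density is tight under $\mathbb P$ and its reciprocal is tight under $\bar{\mathbb P}$. So an event in these five variables has vanishing probability under one law exactly when it does under the other. Call such an event *negligible*.

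Under $\mathbb P$,
$$\mathbb E\,D(Q_{Y_1A_1}\|R_{Y_1A_1})\le \frac{m\,I(Q,R)}{2\beta}\to0 .$$
By Pinsker's inequality, $(Y_1,A_1,Y_2)$ is within $o(1)$ in total variation of a true transition from $Y_1$. This has two consequences.

First, by (14), $\{Y_2\in S\}$ is negligible whenever $|S|=o(n)$. The same holds for $Y_1$, which has the law of $Y_2$ under $\bar{\mathbb P}$. A set of $o(n^2)$ pairs has $o(n)$ entries in all but $o(n)$ rows. Hence
$$\{(Y_1,Y_2)\in\mathcal B\}\text{ is negligible whenever }|\mathcal B|=o(n^2).\tag{15}$$

Second, put $\hat U_{xi}=W_{xi1}/(W_{xi1}+W_{xi2})$, which is $U_{xi}+o(1)$ uniformly. Let $\chi=\mathbf 1\{A_1=1\}$. Under $\mathbb P$ we have $\mathbb E[\chi|X_1,X_2,Y_1,Y_2]=\hat U_{X_1X_2}$, so
$$\mathbb E(\hat U_{X_1X_2}-\hat U_{Y_1Y_2})^2=\mathbb E(\chi-\hat U_{Y_1Y_2})^2-\mathbb E(\chi-\hat U_{X_1X_2})^2 .$$
For a true transition from $x$, the mean squared error is
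$$\frac1{2n}\sum_i\frac{W_{xi1}W_{xi2}}{W_{xi1}+W_{xi2}},$$
which tends to $1/6$ uniformly by (P1). Both terms on the right thus tend to $1/6$, and $U_{X_1X_2}-U_{Y_1Y_2}\to0$ in probability.

Under $\bar{\mathbb P}$, the variable $U_{X_1X_2}$ is asymptotically uniform. For an even $L\le\log n$ tending to infinity slowly enough,
$$\{\xi^L_{Y_1Y_2}\ne\xi^L_{X_1X_2}\}\text{ is negligible}.\tag{16}$$
Since $L$ is even, $\xi^L$ determines $\xi^2$.

**Step 3: The report is nearly a function of the state.** Work under $\bar{\mathbb P}$. Given $X_1=x$, the report $Y_1$ is independent of $(X_2,Y_2)$. This is where two-step memory is essential. Let $K_x$ and $N_x$ be the conditional laws of $Y_1$ and $Y_2$.

Let $\ell_x(j)$ be the most likely label in column $j$ of $\xi^L$ when the row has law $K_x$. By (16), there is a positive $\eta\to0$ such that all but $o(n)$ states $x$ satisfy
$$(K_x\otimes N_x)\{(y,j):\xi^L_{yj}\ne\ell_x(j)\}\le\eta .\tag{17}$$
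Choose $\zeta\to0$ with $\zeta L\to\infty$ and $\eta/\zeta\to0$. Call an atom *heavy* if its mass is at least $\zeta$.

Fix $\alpha>0$. For each $x$ satisfying (17) and $\max_yK_x(y)\le1-\alpha$, we construct a set $\mathcal B_x$ of $o(n)$ pairs with $(K_x\otimes N_x)(\mathcal B_x)\ge1/9$. The estimates are uniform in $x$.

*Case 1: the heavy atoms of $K_x$ have mass at least $1/4$.* A heavy row $y$ disagrees with $\ell_x$ on $N_x$-mass at most $\eta/\zeta$. Some other row disagrees on mass at most $\eta/\alpha$. The columns where these two rows agree have mass $1-o(1)$, and by (P2) there are at most $2n/L$ of them. Take their product with the at most $1/\zeta$ heavy rows.

*Case 2: the heavy atoms of $N_x$ have mass at least $1/4$.* Take the pairs $(y,j)$ with $j$ heavy and $\xi^L_{yj}=\ell_x(j)$. Their mass is at least $1/4-\eta$. By (P2), their number is at most $2n/(L\zeta)$.

*Case 3: neither holds.* Let $S$ consist of the largest atoms of $K_x$, stopping when their mass first reaches $1/3$. Then $J=|S|\ge1/(12\zeta)$ and $K_x(S)\le1/2$. Conditioned on the complement of $S$, the law $K_x$ has atoms at most $1/J$. It is therefore a mixture of uniform laws on $J$-element sets. Define $S'$ and $J'$ in the same way for $N_x$.

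Under the product of the two conditioned laws, the error in (17) is at most $4\eta$. So some $J\times J'$ submatrix satisfies the hypothesis of (P3). As $J,J'\to\infty$, this gives $JJ'=o(n)$. Take $\mathcal B_x=S\times S'$.

The union of the sets $\mathcal B_x$ has $o(n^2)$ elements. By (15), only $o(n)$ states can have $\max_yK_x(y)\le1-\alpha$. Let $f(x)$ be a mode of $K_x$. Since $\alpha$ was arbitrary, $\{Y_1\ne f(X_1)\}$ is negligible. So is $\{Y_2\ne f(X_2)\}$, which has the same $\bar{\mathbb P}$-probability.

**Step 4: The function is nearly the identity.** By (16), $\xi^2_{f(x)f(i)}=\xi^2_{xi}$ for all but $o(n^2)$ pairs. By (P4), $f$ moves $o(n)$ states. Hence $\{Y_1\ne X_1\}$ is negligible. Under $\mathbb P$, the pair $(X_1,Y_1)$ has the stationary law, which proves (a). ∎
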